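# AN ELEMENTARY PROOF OF A UNIQUENESS THEOREM FOR POLYADIC DECOMPOSITIONS WITH A PARTIAL HERMITIAN SYMMETRY

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained proof of the uniqueness theorem of Sørensen, De Lathauwer, Comon, Icart and Deneire for a Canonical Polyadic Decomposition (CPD) with a partial Hermitian symmetry. Uniqueness is meant among decompositions with that symmetry, and an example shows that this restriction is necessary. We first derive uniqueness from the two full column rank conditions of the theorem. We then show that a generic $R$-term decomposition of this type of an $I\times I\times K$ tensor is unique if $R\le 2K$ and $R\le\max(I,(I-1)^2)$, which covers the whole range of the theorem. The bound $(I-1)^2$ is known from algebraic geometry. Here it follows from one application of the product rule and the rank–nullity theorem.

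**Key words.** tensor, canonical polyadic decomposition, partial Hermitian symmetry, generic uniqueness, derivation.

## 1. Introduction

A CPD with a partial Hermitian symmetry arises when covariance matrices of complex signals are stacked in a tensor [5]. A uniqueness theorem for it was given in [12, Theorem 8.3]. The theorem has a deterministic part, in which two matrices are assumed to have full column rank. It also has a generic part, which asserts uniqueness for an $I\times I\times K$ tensor with $R$ terms when

$$2R(R-1)\le I^2(I-1)^2\quad\text{and}\quad R\le 2K. \tag{1.1}$$

The proof in [12] appends the conjugate-transposed slices to the tensor and then invokes the results of [4, 9] for the unsymmetric CPD.

The difficulty lies in the generic part. The argument for it in [4] uses a lemma to which a counterexample was later given in [10, Appendix A]. Domanov and De Lathauwer [8, Theorem 2] proved generic uniqueness by another route, for $R\le\min(2K,(I-1)^2)$. This is the work closest to ours. It relies on a general theorem on structured matrix factorizations that is connected with the trisecant lemma of algebraic geometry [1]. For the unsymmetric CPD, bounds of the same type were obtained in [13, 2, 7]. In [7], for instance, the exceptional factor matrices are parameterized and the fiber dimension theorem is applied.

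Our contribution is a simpler proof of the generic part. The entries of a generic factor matrix and their conjugates are algebraically independent. An identity that would spoil uniqueness can therefore be differentiated in an arbitrary direction while the conjugates are held fixed. The differentiated identity shows that a linear map from $\mathbb C^R$ to $\mathbb C^{(I-1)\times(I-1)}$ is surjective and has a nonzero kernel, so that $R>(I-1)^2$. The proof needs no varieties, dimension theory or trisecant lemma, and it invokes no earlier uniqueness result.

The remainder of this section fixes the notation and the meaning of uniqueness. Section 2 reduces uniqueness to a condition on one factor matrix and treats the deterministic case. Section 3 verifies the condition in the generic case. Section 4 assembles the theorem, and section 5 sums up.

**1.1. Notation.** We write $\mathbf a_r$ for column $r$ of a matrix $\mathbf A$ and $\circ$ for the outer product. The superscripts $T$, $*$, $H$ and $\dagger$ indicate transposition, conjugation, conjugate transposition and pseudo-inversion. The matrix $\operatorname{Diag}(\mathbf x)$ has the vector $\mathbf x$ on its diagonal, and $\omega(\mathbf x)$ is the number of nonzero entries of $\mathbf x$. Complex numbers $t_1,\dots,t_n$ are *algebraically independent* if no nonzero polynomial with rational coefficients vanishes at $(t_1,\dots,t_n)$.

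**1.2. CPD with a partial Hermitian symmetry.** Let $\mathbf A\in\mathbb C^{I\times R}$ and $\mathbf D\in\mathbb C^{K\times R}$ have nonzero columns, and put

$$\mathcal X=\sum_{r=1}^R\mathbf a_r\circ\mathbf a_r^*\circ\mathbf d_r,\qquad 
\widetilde{\mathbf D}=\begin{bmatrix}\mathbf D\\ \mathbf D^*\end{bmatrix}\in\mathbb C^{2K\times R}. \tag{1.2}$$

In [12], $I,K,\mathbf A,\mathbf D$ are called $I_1,I_3,\mathbf A^{(1)},\mathbf A^{(3)}$. It is also assumed there that $\mathcal X$ has rank $R$, so that (1.2) is a CPD. We will not need this assumption.

We call (1.2) *unique* if every decomposition

$$\mathcal X=\sum_{s=1}^{R'}\mathbf b_s\circ\mathbf b_s^*\circ\mathbf f_s,\qquad R'\le R, \tag{1.3}$$

consists of the same rank-1 terms, up to their order. As in [12], *generic* means with probability one when $(\mathbf A,\mathbf D)$ has an absolutely continuous distribution.

The symmetry of the competing decomposition (1.3) is implicit in [12], where it is needed to pass to the enlarged tensor. It cannot be dropped. Take $I=R=2$, $K=1$, $\mathbf A$ the identity matrix and $\mathbf D=[1,\sqrt{-1}]$. Then $\mathcal X$ has rank 2, and (1.1) and both rank conditions of the theorem hold. However, $\mathcal X$ is a nonsingular $2\times2$ matrix, and so it is a sum of two unconstrained rank-1 matrices in infinitely many ways. The same is true for generic factors of these sizes.

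## 2. Link between uniqueness and rank-1 combinations

Both parts of the theorem will be deduced from the following condition on $\mathbf A$:

$$\operatorname{rank}\big(\mathbf A\operatorname{Diag}(\mathbf x)\mathbf A^H\big)\le1\ \Longrightarrow\ \omega(\mathbf x)\le1,\qquad \mathbf x\in\mathbb C^R. \tag{U}$$

This is the condition of Jiang and Sidiropoulos [9], called (U2) in [6], for the pair $(\mathbf A,\mathbf A^*)$. The arguments of this section are standard and are included for completeness. The use of the conjugate-transposed slices is taken from [12].

**PROPOSITION 2.1.** *If $\mathbf A$ satisfies* (U) *and $\widetilde{\mathbf D}$ has full column rank, then* (1.2) *is unique.*

*Proof.* The slices $\mathbf X_k=\mathcal X(:,:,k)$ satisfy

$$\mathbf X_k=\sum_{r=1}^R d_{kr}\,\mathbf a_r\mathbf a_r^H,\qquad 
\mathbf X_k^H=\sum_{r=1}^R d_{kr}^*\,\mathbf a_r\mathbf a_r^H .$$

Since $\widetilde{\mathbf D}$ has a left inverse, these $2K$ matrices span the same complex space $S$ as the matrices $\mathbf a_r\mathbf a_r^H$. By (U), a vanishing combination of the $\mathbf a_r\mathbf a_r^H$ has at most one nonzero coefficient, and hence none. Thus $\dim S=R$.

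Given (1.3), all $\mathbf X_k$ and $\mathbf X_k^H$ also lie in the span of the $R'\le R$ matrices $\mathbf b_s\mathbf b_s^H$. Hence $R'=R$, and these matrices form a basis of $S$. By (U), each of them is a multiple of a single $\mathbf a_r\mathbf a_r^H$. After reordering we therefore have $\mathbf b_r=\lambda_r\mathbf a_r$ with $\lambda_r\ne0$. Comparing coefficients in each $\mathbf X_k$ gives $\mathbf d_r=|\lambda_r|^2\mathbf f_r$, so the rank-1 terms agree. □

The deterministic condition involves the matrix $\mathbf C\in\mathbb C^{I^4\times R(R-1)/2}$ with entries

$$c_{(i_1,j_1,i_2,j_2),(r,s)}=
\begin{vmatrix}a_{i_1r}&a_{i_1s}\\ a_{j_1r}&a_{j_1s}\end{vmatrix}\cdot
\begin{vmatrix}a^*_{i_2r}&a^*_{i_2s}\\ a^*_{j_2r}&a^*_{j_2s}\end{vmatrix}, \tag{2.1}$$

where $1\le i_1,j_1,i_2,j_2\le I$ and $1\le r<s\le R$. The next observation goes back to [9].

**PROPOSITION 2.2.** *If $\mathbf C$ has full column rank, then $\mathbf A$ satisfies* (U).

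*Proof.* By the Cauchy–Binet formula, the minor of $\mathbf A\operatorname{Diag}(\mathbf x)\mathbf A^H$ in rows $i_1,j_1$ and columns $i_2,j_2$ equals

$$\sum_{r<s}c_{(i_1,j_1,i_2,j_2),(r,s)}\,x_rx_s .$$

If the rank is at most one, all these minors vanish, so the vector $(x_rx_s)_{r<s}$ lies in the kernel of $\mathbf C$. Hence $x_rx_s=0$ for all $r<s$. □

## 3. Rank-1 combinations with a generic factor matrix

We now verify (U) for generic $\mathbf A$ directly, without passing through $\mathbf C$. Two textbook facts are used, and we prove both. The first provides an explicit form of genericity.

**LEMMA 3.1.** *For almost every $\mathbf z\in\mathbb C^n$, the $2n$ numbers $z_1,\dots,z_n,z_1^*,\dots,z_n^*$ are algebraically independent.*

*Proof.* Let $p$ be a nonzero polynomial in $2n$ variables with rational coefficients. The pair $(\mathbf z,\mathbf z^*)$ is obtained from $(\operatorname{Re}\mathbf z,\operatorname{Im}\mathbf z)$ by an invertible linear substitution. Hence $p(\mathbf z,\mathbf z^*)$ is a nonzero polynomial in these $2n$ real variables. Its zero set has measure zero, by Fubini's theorem and induction on the number of variables. There are only countably many $p$. □

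The second fact says that algebraically independent numbers may be differentiated as if they were variables; see also [11, Chapter VIII, §5]. A *derivation* on a subring $F\subseteq\mathbb C$ is an additive map $\delta:F\to\mathbb C$ with $\delta(ab)=\delta(a)\,b+a\,\delta(b)$.

**LEMMA 3.2.** *Let $t_1,\dots,t_n$ be algebraically independent, and let $F\subseteq\mathbb C$ be a field generated by them and finitely many other numbers. For any $e_1,\dots,e_n\in\mathbb C$ there is a derivation $\delta$ on $F$ with $\delta(t_j)=e_j$ for all $j$.*

*Proof.* On $\mathbb Q(t_1,\dots,t_n)$ take $\delta=\sum_j e_j\,\partial/\partial t_j$. It remains to extend a derivation from a field $L$ to $L(s)$.

For a polynomial $g$ over $L$, let $g^\delta$ be obtained by applying $\delta$ to its coefficients. For any $\tau\in\mathbb C$, the additive map $\Delta(g)=g^\delta(s)+g'(s)\tau$ satisfies

$$\Delta(gh)=\Delta(g)\,h(s)+g(s)\,\Delta(h).$$

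If $s$ is transcendental over $L$, take $\tau=0$. Otherwise its minimal polynomial $f$ has $f'(s)\neq0$, and we choose $\tau$ so that $\Delta(f)=0$. Then $\Delta$ vanishes on all multiples of $f$.

In both cases $g(s)=0$ implies $\Delta(g)=0$. Thus $\delta(g(s))=\Delta(g)$ is a well-defined extension to $L[s]$, and the quotient rule extends it to $L(s)$. □

The following proposition is the main step.

**PROPOSITION 3.3.** *Let the $2IR$ entries of $\mathbf A$ and $\mathbf A^*$ be algebraically independent. If $R\le\max(I,(I-1)^2)$, then $\mathbf A$ satisfies* (U).

*Proof.* Suppose that

$$\mathbf A\operatorname{Diag}(\mathbf x)\mathbf A^H=\mathbf u\mathbf v^T,\qquad \omega(\mathbf x)\ge2, \tag{3.1}$$

where $\mathbf u,\mathbf v\in\mathbb C^I$ may be zero. Then $R\ge2$, and hence $I\ge2$.

By algebraic independence, no minor of $\mathbf A$ vanishes. If $\omega(\mathbf x)\le I$, the columns $\mathbf a_r$ with $x_r\ne0$ are therefore linearly independent, and the left side of (3.1) has rank $\omega(\mathbf x)\ge2$. This is impossible. Consequently $R\ge\omega(\mathbf x)>I$, and the $R\times I$ matrix $\mathbf G=\operatorname{Diag}(\mathbf x)\mathbf A^H$ has full column rank.

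Choose $\mathbf P,\mathbf Q\in\mathbb C^{(I-1)\times I}$ of full row rank with $\mathbf P\mathbf u=\mathbf Q\mathbf v=\mathbf 0$. Consider the linear map

$$\Phi:\mathbb C^R\to\mathbb C^{(I-1)\times(I-1)},\qquad 
\Phi(\mathbf y)=\mathbf P\mathbf A\operatorname{Diag}(\mathbf y)\mathbf A^H\mathbf Q^T .$$

By (3.1), its kernel contains $\mathbf x\neq\mathbf 0$. We show that $\Phi$ is surjective.

Let $\mathbf M\in\mathbb C^{I\times I}$ be arbitrary. On the field generated by the entries of $\mathbf A,\mathbf A^*,\mathbf x,\mathbf u,\mathbf v$, Lemma 3.2 gives a derivation such that, entry by entry,

$$\delta\mathbf A=\mathbf M\mathbf G^\dagger,\qquad \delta(\mathbf A^*)=\mathbf 0 .$$

(A derivation need not commute with conjugation.) Apply $\delta$ to (3.1). Since $(\delta\mathbf A)\mathbf G=\mathbf M$, the product rule yields

$$\mathbf M+\mathbf A\operatorname{Diag}(\delta\mathbf x)\mathbf A^H=(\delta\mathbf u)\mathbf v^T+\mathbf u(\delta\mathbf v)^T .$$

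Multiplying by $\mathbf P$ on the left and by $\mathbf Q^T$ on the right, we obtain

$$\mathbf P\mathbf M\mathbf Q^T=\Phi(-\delta\mathbf x).$$

Every $(I-1)\times(I-1)$ matrix has the form $\mathbf P\mathbf M\mathbf Q^T$, so $\Phi$ is surjective. The rank–nullity theorem now gives $R>(I-1)^2$. Together with $R>I$, this contradicts the bound on $R$. □

## 4. Uniqueness of the CPD with a partial Hermitian symmetry

We can now prove [12, Theorem 8.3]. Statement (i) is its deterministic part, and statement (ii) contains its generic part.

**THEOREM 4.1.** *Let $\mathcal X$ and $\widetilde{\mathbf D}$ be given by* (1.2) *and $\mathbf C$ by* (2.1). *Let uniqueness be understood among the partially Hermitian decompositions* (1.3).

(i) *If $\widetilde{\mathbf D}$ and $\mathbf C$ have full column rank, then* (1.2) *is unique.*

(ii) *Decomposition* (1.2) *is generically unique if*

$$2R(R-1)\le I^2(I-1)^2\quad\text{and}\quad R\le2K,$$

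*and more generally if*

$$R\le\max\big(I,(I-1)^2\big)\quad\text{and}\quad R\le 2K. \tag{4.1}$$

*Proof.* Statement (i) follows from Propositions 2.2 and 2.1.

Assume (4.1). By Lemma 3.1, the entries of $\mathbf A,\mathbf A^*,\mathbf D,\mathbf D^*$ are algebraically independent with probability one. In that event no minor of $\widetilde{\mathbf D}$ vanishes, so $\widetilde{\mathbf D}$ has full column rank because $R\le2K$. Moreover, $\mathbf A$ satisfies (U) by Proposition 3.3. Proposition 2.1 gives uniqueness.

It remains to check that (1.1) implies (4.1). For $I\le2$, the first inequality in (1.1) gives $R\le I$. For $I\ge3$, suppose that $R>(I-1)^2$. Then

$$R-1\ge(I-1)^2,\qquad 2R\ge2(I-1)^2+2=I^2+(I-2)^2>I^2,$$

and the product of these inequalities contradicts (1.1). □

If $\mathbf D$ itself has full column rank, the slices $\mathbf X_k$ alone span $S$. The proof of Proposition 2.1 then applies with arbitrary rank-1 matrices in place of $\mathbf b_s\mathbf b_s^H$. Under this additional assumption, which holds generically when $R\le K$, the conditions of Theorem 4.1 imply that $\mathcal X$ has rank $R$ and that its CPD is unique even without the symmetry constraint.

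Statement (ii) concerns generic uniqueness, which is also how [12] describes the corresponding assertion in the comment after its Theorem 7.1. We neither use nor prove the separate assertion, going back to [4], that $\mathbf C$ generically has full column rank throughout the range (1.1). That question matters for the algorithm in [4]. Partial results and a conjecture on its unsymmetric version can be found in [10, 3].

## 5. Conclusion

When $\widetilde{\mathbf D}$ has full column rank, uniqueness among partially Hermitian decompositions follows from the single condition (U). If $\mathbf C$ has full column rank, (U) is a consequence of the Cauchy–Binet formula. If $\mathbf A$ is generic and $R\le\max(I,(I-1)^2)$, we obtained (U) by differentiating the identity (3.1) once. This proves both parts of the uniqueness theorem of [12] and recovers the bound of [8, Theorem 2] without algebraic geometry.
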